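# When do finitely many information inequalities describe a latent structure?

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropic approach to causal inference replaces the polynomial constraints of a Bayesian network with hidden variables by linear inequalities between entropies. We determine, for every common ancestor model, whether this description can be finite. If each component of the network is a tree with at most three leaves, then Shannon's inequalities and the linear programming algorithm of Chaves et al. give the exact entropy cone. For every other common ancestor model the cone is not semialgebraic, so no finite system of linear or even polynomial inequalities describes it. The smallest such model is the triangle, with three observed variables. We derive new inequalities for it and show that a projection of a slice of its cone has a boundary of order $x\log(1/x)$. This proves, in a stronger form, a conjecture of Weilenmann and Colbeck. The positive half of the classification holds for arbitrary orientations of the arrows and arbitrary sets of hidden nodes.

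## I. Introduction

A causal explanation that invokes unobserved variables can only be tested through the constraints it places on the observed ones. For fixed finite alphabets these constraints form a finite system of polynomial equations and inequalities, which is rarely practical to compute [1, 2].

Chaves, Luft, Maciel, Gross, Janzing and Schölkopf [3], building on [4, 5], proposed to work with entropies instead. Conditional independence is linear in the entropies. One can therefore combine it with Shannon's inequalities and eliminate the hidden variables by linear programming. The output is a finite list of tests that is valid for all alphabets. A main application in [3] is the inference of hidden common ancestors, a problem introduced in [6].

Two questions arise. When does this algorithm find all valid entropic inequalities? And when it does not, can the list be completed by finitely many more?

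Exactness is known for several small networks [7] and for line-like ones [8]. It fails for the triangle, in which three observed variables have pairwise common ancestors. Weilenmann and Colbeck [7] showed that non-Shannon inequalities [9, 10] cut into the Shannon cone of the triangle, and conjectured that infinitely many linear inequalities are needed.

Without causal constraints, the closed entropy cone of three variables is polyhedral and that of four is not [10]. The unconstrained entropy region was recently shown not to be semialgebraic [11], and with sufficiently many variables its linear images can be very complicated [12]. Tightness of Shannon's inequalities has also been studied for Markov random fields [13]. These results do not settle the case of the triangle, where any irregularity must come from the hidden variables.

### A. Results

We answer both questions for all common ancestor (CM) models. Write $\Gamma^*(G)$ for the closed cone generated by the observable entropy vectors of a directed acyclic graph (DAG) $G$. Write $\Gamma(G)$ for the outer bound computed by the algorithm of [3]. Precise definitions are given in Sec. II.

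In the triangle, $A,B,C$ are independent hidden variables. The observed variables $X$, $Y$ and $Z$ have parents $(B,C)$, $(A,C)$ and $(A,B)$ respectively. Put

$$
D=\big[H(Z)-I(X:Z)-I(Y:Z)\big]+I(X:Z|Y)+I(Y:Z|X). \tag{1}
$$

The bracket is the slack in the familiar monogamy inequality for the triangle [3, 5, 14].

**Theorem 1.** *Every distribution compatible with the triangle satisfies*

$$
I(X:Z)\le 2^{-t}H(X|Z)+(2t+1)D,\qquad t=0,1,2,\dots \tag{2}
$$

*This family is optimal up to a constant factor: on the entropy cone of the triangle,*

$$
\sup\{I(X:Z)\,:\,H(X|Z)\le 1,\ D\le x\}=\Theta\big(x\log(1/x)\big)\qquad(x\to0).
$$

*In particular, the cone is neither polyhedral nor semialgebraic.*

Call a tree a *tripod* if it has at most three leaves. Paths and single nodes are included.

**Theorem 2.** *Let $G$ be a reduced CM DAG.*

1. *If every component of its skeleton is a tripod, then $\Gamma^*(G)=\Gamma(G)$. This cone is defined by the Shannon inequalities for the observed variables together with the independence of disjoint sets that have no common ancestor.*
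2. *Otherwise $\Gamma^*(G)$ is not semialgebraic.*

There is thus no CM model whose Shannon description is incomplete but can be repaired by finitely many inequalities. The positive half extends beyond common ancestors.

**Theorem 3.** *Let $G$ be any DAG whose skeleton is a disjoint union of tripods, with any set of hidden nodes. Then $\Gamma^*(G)=\Gamma(G)$.*

Theorem 1 is proved in Sec. III. Theorem 3 and the first part of Theorem 2 are proved in Sec. IV. The classification is completed in Sec. V.

## II. Entropy cones of Bayesian networks

### A. Networks and common ancestors

All random variables take finitely many values, and logarithms are binary. A distribution is *compatible* with a DAG if it is the observed marginal of a model in which each node is a function of its parents and of independent noise. The *skeleton* of the DAG is the underlying undirected graph.

In a *CM DAG*, every arrow points from a hidden node to an observed one. We call such a DAG *reduced* if each hidden node has at least two children and no hidden node has all its children among those of another. Deleting hidden nodes that violate this, one at a time, does not change the compatible distributions. Every CM model therefore has a reduced form.

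### B. The entropy cone and its Shannon approximation

The entropy vector of a distribution is the function $S\mapsto H(S)$ on sets of variables. We let $\Gamma^*(G)$ be the closed convex cone generated by the entropy vectors of all compatible distributions. Equivalently, it is the solution set of all valid homogeneous linear entropic inequalities for $G$.

A *polymatroid* is a monotone submodular set function $h$ with $h(\emptyset)=0$. We write $I_h$ for the conditional mutual information computed from a set function $h$. The cone $\Gamma(G)$ consists of the restrictions to the observed nodes of those polymatroids on all nodes that satisfy the $d$-separation equalities of $G$. It is a rational polyhedral cone containing $\Gamma^*(G)$.

A set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities. We use two standard facts [15]. Projections of semialgebraic sets are semialgebraic, and hence so are functions defined as suprema over semialgebraic families. A positive semialgebraic function on an interval $(0,x_0)$ is asymptotic to $cx^\kappa$ as $x\to0$, for some $c>0$ and rational $\kappa$.

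### C. Relays

Both halves of the classification use the following one-time pad construction. Let $v_a,\dots,v_b$, with $a<b$, be consecutive nodes of a path, and label each interior node a *collider* or a *non-collider*. Put a bit $\xi$ on the first link. Moving along the path, keep the current bit when passing a non-collider, and replace it by a fresh uniform bit when passing a collider. An interior collider outputs the sum modulo 2 of its two link bits. Every other node outputs the bit on its link or links. We call this a *relay* of $\xi$.

- **(R1)** The outputs of the interior colliders are jointly uniform and independent of $\xi$. Every other node outputs $\xi$ plus the outputs of the interior colliders before it.
- **(R2)** A subset of $\{v_{a+1},\dots,v_b\}$ determines $\xi$ if it contains a non-collider or $v_b$, together with all interior colliders before that node. Otherwise it is independent of $\xi$.
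- **(R3)** If $\xi$ is uniform, an interior collider is independent of the tuple of outputs before it. It is also independent of the tuple of outputs after it.

Properties (R1) and (R3) follow from the definition. For (R2), use (R1): the first collider missing from the set masks $\xi$ in all later outputs.

In a CM DAG, a relay can be run along any path of the skeleton. The hidden nodes hold the link bits, and the interior observed nodes are colliders.

## III. The triangle

### A. Inequalities with exponential coefficients

We first prove an inequality that needs no causal assumption. For random variables $B,Y,X,Z$, define

$$
D_4=I(B:Y)+I(B:Y|Z)+\sum_{U\in\{B,Y\}}\big[I(X:Z|U)+I(U:Z|X)\big].
$$

**Lemma 4.** *For every integer $t\ge0$,*

$$
I(X:Z)\le 2^{-t}H(X|Z)+(2t+1)D_4. \tag{3}
$$

The idea is as follows. If $D_4$ is small, then $B$ and $Y$ each carry nearly the same information about $Z$ as $X$ does, and they are nearly independent given $Z$. Passing from $X$ to the better of the two halves the irrelevant information, at an additive cost.

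The proof uses the copy construction of Zhang and Yeung [9], and its last step follows [9, 16]. Families with exponential coefficients were found earlier by Dougherty, Freiling and Zeger [17].

*Proof.* We will use the following observation. If $E$ and $V$ are independent given $(U,Z)$, then

$$
I(E:Z|V)\le I(U:Z|V)+I(E:Z|U). \tag{4}
$$

Indeed, $I(E:Z|V)\le I(U:Z|V)+I(E:Z|UV)$, and

$$
I(E:Z|UV)=H(E|UV)-H(E|UZ)\le I(E:Z|U).
$$

We claim that for each $t$ there is a variable $E$, jointly distributed with $(X,Z)$, such that

$$
\begin{aligned}
I(E:Z)&=I(X:Z),\\
I(E:X|Z)&\le 2^{-t}H(X|Z)+I(B:Y|Z),\\
I(E:Z|X)&\le tD_4.
\end{aligned}\tag{5}
$$

For $t=0$, take $E=X$. Given $E$ at stage $t$, draw $(B,Y)$ from its original conditional distribution given $(X,Z)$, conditionally independently of $E$. Then

$$
\begin{aligned}
I(E:B|Z)+I(E:Y|Z)&\le I(E:BY|Z)+I(B:Y|Z)\\
&\le I(E:X|Z)+I(B:Y|Z).
\end{aligned}
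$$

Hence some $U\in\{B,Y\}$ satisfies

$$
I(E:U|Z)\le 2^{-t-1}H(X|Z)+I(B:Y|Z).
$$

Now draw $X'$ from the original conditional distribution of $X$ given $(U,Z)$, conditionally independently of all other variables. The triple $(X',U,Z)$ has the distribution of $(X,U,Z)$, and $I(E:X'|Z)\le I(E:U|Z)$. Two applications of (4) give

$$
I(E:Z|X')\le I(U:Z|X')+I(X:Z|U)+I(E:Z|X)\le(t+1)D_4.
$$

Thus $(E,X',Z)$ satisfies (5) at stage $t+1$, which proves the claim.

Finally, take $E$ as in (5) and attach $(B,Y)$ as before. Then

$$
\begin{aligned}
2I(E:Z)&\le I(E:B)+I(E:Y)+I(E:Z|B)+I(E:Z|Y)\\
&\le I(E:XZ)+I(B:Y)+I(E:Z|B)+I(E:Z|Y).
\end{aligned}
$$

Subtract $I(E:Z)$ and apply (4) to the last two terms:

$$
I(E:Z)\le I(E:X|Z)+I(B:Y)+I(X:Z|B)+I(X:Z|Y)+2I(E:Z|X).
$$

Inserting (5) gives (3). ∎

In the triangle, let $B$ be the common ancestor of $X$ and $Z$. Then $I(B:Y)=0$ and $I(X:Z|B)=0$. These equalities give

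$$
\begin{aligned}
I(B:Z|X)&=I(B:Z)-I(X:Z),\\
I(B:Y|Z)&=I(BY:Z)-I(B:Z)-I(Y:Z).
\end{aligned}
$$

The sum of the two right-hand sides is at most $H(Z)-I(X:Z)-I(Y:Z)$. Every triangle model therefore satisfies

$$
D_4\le D. \tag{6}
$$

### B. A matching distribution

Let $A,B,C$ be independent bits, each equal to 1 with probability $\beta$, and set

$$
X=B\oplus C,\qquad Y=A\oplus C,\qquad Z=AB. \tag{7}
$$

This is a relative of the AND/OR examples used in the study of conditional information inequalities [18, 19].

Let $h_2$ be the binary entropy and put $\ell=\log(1/\beta)$. As $\beta\to0$,

$$
\begin{aligned}
H(Z)&=h_2(\beta^2)=2\beta^2\ell+O(\beta^2),\\
H(Z|X)=H(Z|Y)&=2\beta(1-\beta)\,h_2(\beta/2)+O(\beta^3\ell)=\beta^2\ell+O(\beta^2),\\
H(Z|XY)&=\beta(1-\beta)\,h_2(\beta)+O(\beta^3\ell)=\beta^2\ell+O(\beta^2).
\end{aligned}
$$

In the last two lines, the main terms come from the events $X=1$ and $X=Y=1$. The remainders come from the events $X=0$ and $X=Y=0$, each of which occurs together with $Z=1$ with probability $\beta^3$.

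The terms of order $\beta^2\ell$ cancel in (1). Hence

$$
I(X:Z)\sim\beta^2\log(1/\beta),\qquad D_4\le D=O(\beta^2),\qquad H(X|Z)\le1. \tag{8}
$$

### C. The boundary is not algebraic

The strategy of combining an exponential family of inequalities with examples of superlinear violation is due to Gómez, Mejía and Montoya [20]. We use it in the following form.

**Lemma 5.** *Let $\Gamma$ be a cone and let $M,N,\Delta$ be linear forms such that $M\le2^{-t}N+(2t+1)\Delta$ on $\Gamma$ for all integers $t\ge0$. Suppose that, as $\beta\to0$, the cone contains points with*

$$
M\sim\beta^2\log(1/\beta),\qquad \Delta=O(\beta^2),\qquad N\le1.
$$

*Then $F(x)=\sup\{M(h):h\in\Gamma,\ N(h)\le1,\ \Delta(h)\le x\}$ is $\Theta(x\log(1/x))$ as $x\to0$, and $\Gamma$ is not semialgebraic.*

*Proof.* The choice $t=\lceil\log(1/x)\rceil$ gives the upper bound.

For the lower bound, let $c>0$ be such that $\Delta\le c\beta^2$ at the given points. Take $\beta=x^{1/3}$ and multiply the corresponding point by $x/(c\beta^2)$. This factor is at most 1 for small $x$. The resulting point is feasible and has $M\sim x\log(1/x)/(3c)$.

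If $\Gamma$ were semialgebraic, then $F$ would be too. It would then be asymptotic to a multiple of a power of $x$, which these bounds exclude. ∎

*Proof of Theorem 1.* Lemma 4 and (6) give (2). The remaining statements follow from (8) and Lemma 5. ∎

Applying Lemma 5 to (3) and (8) also shows that the unconstrained cone of four variables is not semialgebraic. This gives a short proof of the non-semialgebraicity established in [11].

## IV. Networks for which Shannon inequalities suffice

### A. Three flags

A *flag* in a vector space $K$ is a chain of subspaces $K_0\subseteq\dots\subseteq K_p=K$. The next lemma is a version of the known realizability of intersection patterns of three flags [21, 22]. We include a proof over $\mathbb F_2$.

**Lemma 6.** *Let $f:\{0,\dots,p\}\times\{0,\dots,q\}\times\{0,\dots,r\}\to\mathbb Z_{\ge0}$ be nondecreasing, with nonnegative mixed second differences in each pair of distinct coordinates. Then there are three flags in a vector space $K$ over $\mathbb F_2$ such that*

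$$
\dim(K^1_i\cap K^2_j\cap K^3_k)=f(i,j,k).
$$

*Proof.* For an array $g(i,j)$, extended by zero to negative indices, put

$$
\partial g(i,j)=g(i,j)-g(i-1,j)-g(i,j-1)+g(i-1,j-1).
$$

Each slice $g_k=f(\cdot,\cdot,k)$ satisfies $\partial g_k\ge0$.

Any two flags admit a common adapted basis. That is, the basis vectors can be assigned degrees $(a,b)$ so that the intersection of the $i$th and $j$th subspaces is spanned by the vectors with $a\le i$ and $b\le j$. If the intersection dimensions form the array $g$, there are $\partial g(a,b)$ vectors of degree $(a,b)$. Conversely, prescribing these numbers constructs a space $K$ with two flags whose array is $g_r$. Set $K^3_r=K$.

We build the third flag downwards. Suppose that the two flags induced on a subspace $L$ have array $g$, and that $d=g-g_k$ is nonnegative, nondecreasing and not identically zero. The set $U=\{d\ge1\}$ is upward closed. At each minimal element $u$ of $U$,

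$$
\partial g(u)=\partial g_k(u)+d(u)\ge1.
$$

We may therefore choose one adapted basis vector of $L$ in each minimal degree. Let $\varphi$ be the sum of their coordinate functionals. It is nonzero on $L\cap K^1_i\cap K^2_j$ exactly when $(i,j)\in U$.

Thus $\ker\varphi$ has array $g-1_U$, and $d-1_U$ is again nonnegative and nondecreasing. Starting from $L=K^3_{k+1}$ and repeating, we reach a subspace $K^3_k$ with array $g_k$. ∎

### B. Polymatroids on three legs

Let $V$ be the disjoint union of three ordered lists, called *legs*, which may be empty. Label each node a collider or a non-collider, with the last node of each leg a non-collider. A node is *beyond* $v$ if it comes later on the same leg.

A set function $h$ satisfies the *cut conditions* if, for every node $v$,

$$
\begin{cases}
I_h(P:Q)=0&\text{if $v$ is a collider},\\
I_h(P:Q|v)=0&\text{if $v$ is a non-collider}.
\end{cases}\tag{9}
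$$

Here $P$ is any set of nodes beyond $v$, and $Q$ is any set of nodes that are neither $v$ nor beyond $v$. These conditions are linear in $h$.

**Proposition 7.** *Every integer-valued polymatroid satisfying the cut conditions is the entropy vector of a family of $\mathbb F_2$-linear functions of uniform bits.*

*Proof.* We first reproduce the dependence between the legs. What is left can then be built on each leg separately.

*Step 1: the subsets of a leg act as a chain.* Let $S$ be a subset of a leg $v_1,\dots,v_p$. Its *blocking node* is the first node that is either a collider outside $S$ or a non-collider in $S$. Exactly one subset has no blocking node.

Enumerate the leg as $w_1,\dots,w_p$, listing first the colliders in their original order and then the non-colliders in reverse order. The sets $S_j=\{w_1,\dots,w_j\}$, for $0\le j\le p$, realize each possible blocking node, or its absence, exactly once. Say that $S$ has *level* $j$ if it has the same blocking node as $S_j$.

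Let $S'$ be the part of $S$ up to and including its blocking node. It depends only on the level of $S$. By (9), $I_h(S\setminus S':R|S')=0$ for every subset $R$ of the other legs. So $I_h(S:R)$ depends on $S$ only through its level.

For subsets $S^1,S^2,S^3$ of the three legs, it follows that

$$
h(S^1)+h(S^2)+h(S^3)-h(S^1\cup S^2\cup S^3)=f(i,j,k) \tag{10}
$$

depends only on their levels $i,j,k$. Evaluate (10) on the nested sets $S_j$. The first differences and mixed second differences of $f$ are then conditional mutual informations. Hence $f$ satisfies the hypotheses of Lemma 6. It also vanishes whenever two of its arguments are zero.

*Step 2: a linear model with the same $f$.* Take the flags supplied by Lemma 6. Draw $(\xi_1,\xi_2,\xi_3)$ uniformly from the triples of linear functionals on $K$ such that

$$
\xi_l|_{K^l_0}=0\quad(l=1,2,3),\qquad \xi_1+\xi_2+\xi_3=0. \tag{11}
$$

This space of triples is the annihilator of the diagonal image of $K$ in $\bigoplus_l K/K_0^l$. The diagonal map is injective because $f(0,0,0)=0$. The linear relations among the restrictions

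$$
\xi_1|_{K^1_i},\qquad \xi_2|_{K^2_j},\qquad \xi_3|_{K^3_k}
$$

therefore form a space of dimension $\dim(K^1_i\cap K^2_j\cap K^3_k)=f(i,j,k)$. In particular, each $\xi_l$ is uniform on $(K/K_0^l)^*$. The sum of the entropies of the three restrictions exceeds their joint entropy by $f(i,j,k)$.

For each leg $l$, choose a basis of $K/K_0^l$ adapted to its flag. If a basis vector $\kappa$ first appears in $K_j^l$, relay the bit $\xi_l(\kappa)$ from a virtual node $v_0$ to $w_j$. Use independent fresh bits in all relays, and let each node output the tuple of its relay outputs. Call the resulting entropy vector $h_0$. It satisfies the cut conditions by construction.

By (R2), a relay ending at $w_j$ reveals its bit to a set $S$ exactly when $S$ has level at least $j$, and otherwise reveals nothing about it. A set of level $j$ thus determines $\xi_l|_{K_j^l}$ and depends on the other legs only through this restriction. Hence $h_0$ satisfies (10) with the same $f$.

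It follows that $g=h-h_0$ is a sum of three set functions, one on each leg, each satisfying the cut conditions.

*Step 3: a basis for the functions on one leg.* Let $N$ be the set of non-colliders of the leg, and put $\tilde g(T)=g(T\triangle N)-g(N)$. If $v\notin T$, the cut condition at $v$ gives

$$
\tilde g(T)=\tilde g(T_{<v})+\tilde g(T_{>v}).
$$

Since $g(\emptyset)=0$, the function $g$ on this leg is determined by the values of $\tilde g$ on intervals. The space of such functions has dimension at most $p(p+1)/2$.

For $a<b$, let $\rho_{ab}$ be the entropy vector of a relay of a uniform bit on $v_a,\dots,v_b$. Let $\rho_{aa}$ be that of a private bit at $v_a$. In each case all other nodes are constant. These $p(p+1)/2$ vectors satisfy the cut conditions.

Define linear forms on set functions $u$ on $V$ by

$$
\lambda_{aa}(u)=u(V)-u(V\setminus v_a),\qquad
\lambda_{ab}(u)=I_u(v_a:v_b|S_{ab})\quad(a<b).
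$$

The conditioning set $S_{ab}$ consists of:

- the colliders strictly between $v_a$ and $v_b$;
- if $v_a$ is a non-collider, all earlier nodes of the leg and both other legs;
- if $v_b$ is a non-collider, all nodes beyond $v_b$.

We claim that $\lambda_{ab}(\rho_{a'b'})$ is 1 if $(a',b')=(a,b)$ and 0 otherwise. For $a=b$, this holds because each node of a relay is determined by the others.

For $a<b$, the value is 0 unless $a'\le a$ and $b\le b'$, and it is 1 for equal intervals by (R1). Suppose that $a'<a$. If $v_a$ is a non-collider, it is determined by the earlier nodes, by (R1). If it is a collider, it is independent of $S_{ab}\cup\{v_b\}$, by (R3). In both cases the value is 0. The case $b<b'$ is symmetric.

So the $\rho_{ab}$ form a basis, with dual basis $\lambda_{ab}$.

*Step 4: the coefficients are nonnegative.* The same reasoning gives $\lambda_{ab}(h_0)=0$ for all $a\le b$. Indeed, by (11) the other two legs determine $\xi_l$. So every node is determined by all the others, and a non-collider is determined by the earlier nodes and the other legs. A collider is independent of everything beyond it, because the coordinates of $\xi_l$ are independent uniform bits.

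We conclude that

$$
h=h_0+\sum_{\text{legs}}\ \sum_{a\le b}\lambda_{ab}(h)\,\rho_{ab}. \tag{12}
$$

The coefficients are nonnegative integers because $h$ is an integer polymatroid. Independent copies of the corresponding models together realize $h$. ∎

### C. Consequences

Entropy vectors and polymatroids add over independent components, so we may assume that the skeleton is connected. The outer cones involved are rational and polyhedral, so it suffices to realize their integer points.

*Proof of Theorem 3.* First regard all nodes as observed. If the skeleton is a path, take it as a single leg. Otherwise let $o$ be the branching node. Take the three branches as legs, ordered away from $o$, and put $o$ at the head of one of them. If $o$ has a child, choose a branch starting with a child and label $o$ a non-collider. If it has none, label $o$ a collider. Label any other node a collider exactly when two arrows point into it.

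The cut conditions are then $d$-separation relations. By Proposition 7, every integer polymatroid satisfying the $d$-separation equalities is an entropy vector. The realizing distribution satisfies those equalities, so it is a Bayesian network for $G$. Restricting to the observed nodes proves the theorem. ∎

*Proof of Theorem 2, part 1.* Form the legs from the observed nodes only, and label all but the last node of each leg a collider. If the branching node is observed, put it at the head of the third leg. The cut conditions now follow from the independence of sets without a common ancestor. It remains to realize (12) in $G$.

The relays use the hidden nodes along the legs. If the skeleton is a path, there is one leg and $h_0=0$. If the branching node is hidden, it holds $(\xi_1,\xi_2,\xi_3)$.

If the branching node $o$ is observed, the first two legs are independent. Then $f(p,q,0)=0$, so $\xi_1$ and $\xi_2$ are independent. Place them in the hidden nodes joining $o$ to these two legs. The node $o$ computes $\xi_3=\xi_1+\xi_2$.

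Thus the cone defined by the observed Shannon inequalities and independencies is contained in $\Gamma^*(G)$. It also contains $\Gamma(G)$, so the three cones coincide. ∎

This proof uses only the independence of observed sets without a common ancestor, which also holds when the hidden nodes are quantum. Classical and quantum sources therefore give the same cone on a CM tripod.

A measurement setting with a single child is observationally equivalent to a leaf sharing a hidden parent with that child. The result thus covers the Bell scenario with three parties, and extends the line-like case of [8].

## V. Classification of common ancestor models

*Proof of Theorem 2, part 2.* Some component of the skeleton is a tree with at least four leaves, or contains a cycle. In each case we give linear forms and examples to which Lemma 5 applies. Nodes not mentioned in an example are constant.

*Case 1: a tree with at least four leaves.* Leaves are observed because $G$ is reduced. Name four of them $B,Y,X,Z$. Choose a hidden node of the tree, and let $W$ be the set of observed interior nodes on the paths from it to these leaves.

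Inequality (3) holds for every distribution. It therefore remains valid when all its terms are conditioned on $W$.

Let the chosen hidden node sample the four bits $(B,Y,X,Z)$ of example (7), and relay each bit to its leaf with independent fresh bits. By (R1), $W$ is independent of the sample. Given $W$, each leaf equals its sampled bit up to a known shift. The conditional entropies therefore satisfy (8), and Lemma 5 applies.

*Case 2: a cycle of length four.* Two hidden nodes $U,U'$ have two common children, which we name $X$ and $Z$. Since $G$ is reduced, $U$ has a child $B$ that is not a child of $U'$. Likewise, $U'$ has a child $Y$ that is not a child of $U$.

Let $U$ hold the bit $B$ of example (7), and let $U'$ hold $(A,C)$. The four observed nodes can then output the variables bearing their names. Lemma 5 applies with (3) and (8).

*Case 3: a shortest cycle has length $2k\ge6$.* This cycle has no chord. No hidden node outside it has two children on it, since that would give a cycle of length at most $k+2<2k$. Hidden nodes outside the cycle therefore act on its observed nodes as independent private noise.

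Let $X,Z,Y$ be three consecutive observed nodes of the cycle, and let $W$ consist of the other $k-3$. Call the hidden node between $X$ and $Z$ by the name $B$, and the one between $Z$ and $Y$ by the name $A$.

Conditioned on any value of $W$, the distribution of $(X,Y,Z)$ is compatible with the triangle. Its third source is the tuple of hidden nodes on the remaining arc. So (2), with all terms conditioned on $W$, holds on $\Gamma^*(G)$.

For the example, take $A,B,C$ as in (7). Place $C$ in the hidden node of the remaining arc adjacent to $X$, and relay it along the arc to $Y$. Let $C'$ be the bit arriving there, and output

$$
X=B\oplus C,\qquad Y=A\oplus C',\qquad Z=AB.
$$

By (R1), $W$ is independent of $(A,B,C)$ and determines $C\oplus C'$. The conditional entropies are those of (7), and Lemma 5 applies once more. ∎

The obstruction also occurs without hidden variables. Consider the diamond $Z\to B\to X\leftarrow Y\leftarrow Z$, which is used in [3] to infer the direction of causation. Let $Z$ be a bit equal to 1 with probability $\beta^2$. Obtain $B$ and $Y$ by taking the OR of $Z$ with two independent bits, each equal to 1 with probability $\beta$. Put $X=B\vee Y$.

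Then $I(B:Y|Z)$, $I(X:Z|B)$ and $I(X:Z|Y)$ vanish. The $\chi^2$ bound on relative entropy gives $I(B:Y)=O(\beta^2)$. Each of $H(Z|B)$, $H(Z|Y)$ and $H(Z|X)$ equals $\beta^2\log(1/\beta)+O(\beta^2)$. Hence $D_4=O(\beta^2)$ and $I(X:Z)\sim\beta^2\log(1/\beta)$. By Lemmas 4 and 5, the full entropy cone of the diamond is not semialgebraic.

## VI. Conclusions

For a reduced common ancestor model, four properties are equivalent: the Shannon algorithm is exact, the entropy cone is polyhedral, the cone is semialgebraic, and every component of the skeleton is a tree with at most three leaves.

The negative statement also limits extensions of the algorithm. Adding finitely many auxiliary variables or copies, and imposing finitely many linear, semidefinite or polynomial constraints, always produces a semialgebraic projection. No such formulation gives the entropy cone of the triangle. Its compatible distributions do have a finite polynomial description for each fixed alphabet, but the entropy cone, which covers all alphabets at once, does not.

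We have determined the order of growth of the boundary near one face of the triangle's cone, and a full description of that cone remains open. So does the classification of general DAGs. Theorem 3 and the diamond show that both behaviors occur when there are arrows between observed variables.
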